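# The Computational Complexity of Offline Policy Optimization under Linear Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy optimization is the problem of finding a near-optimal policy from logged transitions. If the optimal value function is linear in $d$ known features and the data satisfy pushforward concentrability, then polynomially many samples suffice. The tournament algorithm behind this guarantee, however, takes time exponential in $d$.

We show that a computational barrier is inherent, and we measure its size. Let $N$ bound the dimension, the parameter norm and the concentrability coefficient. For any fixed number of actions $A$, discount factor $\gamma$ and accuracy, we give a polynomial-time algorithm that uses $N^{O(1+\log A/\log(1/\gamma))}$ samples. It needs no completeness, stability or invertibility condition.

Conversely, if noisy $k$-XOR is hard, then for fixed $\gamma$ every polynomial-time algorithm needs $N^{\Omega(\log A/\log\log A)}$ samples, although $\widetilde O(N^3)$ suffice statistically. Under the planted constraint satisfaction conjecture, the bound improves to the optimal $N^{\Omega(\log A)}$. The exponent is also unbounded for two actions as $\gamma\to1$, and the lower bounds hold even for learners that interact with the environment. In contrast, our algorithm solves policy evaluation under the same assumptions in time polynomial in all parameters.

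## 1 Introduction

In supervised learning, a realizable linear model and representative data are enough for efficient learning. A basic question in reinforcement learning (RL) is whether the same is true when the target is a value function. The classical algorithms do not settle it, since they can diverge even when the features represent the value function exactly (Baird, 1995).

For policy *evaluation*, Perdomo, Krishnamurthy, Bartlett and Kakade (2022) determined when these algorithms work. Fitted Q-iteration (FQI) requires a stability condition. Least squares temporal difference learning (LSTD) requires an invertibility condition, without which no linear estimator succeeds. They observe that the tournament algorithm BVFT of Xie and Jiang (2021) can succeed beyond invertibility, though it is computationally inefficient. They leave policy *optimization* open.

BVFT shows that realizability and a strong form of data coverage remove the statistical obstacles to both problems. This paper asks whether they also remove the computational obstacles. For evaluation they do. For optimization, under standard hardness assumptions, they do not: the degree of the best polynomial bound must grow with the number of actions and with the horizon.

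### 1.1 Linear realizability & the offline policy optimization problem

Consider a discounted MDP with a finite state space, $A$ actions, transition kernel $P$, rewards $r(s,a)\in[-1,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu_0$. Write $H=1/(1-\gamma)$. The optimal action-value function is the unique solution of
$$Q^\star(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V^\star(s'),\qquad V^\star(s)=\max_aQ^\star(s,a).\tag{1}$$
A policy $\pi$ is $\varepsilon$-optimal if $\mathbb E_{\mu_0}[V^\star-V^\pi]\le\varepsilon$. The learner receives i.i.d. samples $(s,a,r,s')$ with $(s,a)\sim\mathcal D$, and can evaluate a feature map $\phi$ with values in $\mathbb R^d$.

**Assumption 1 (Linear realizability).** $Q^\star(s,a)=\phi(s,a)^\top\theta^\star$ for all $(s,a)$, where $\|\phi(s,a)\|_2\le1$ and $\|\theta^\star\|_2\le B$.

**Assumption 2 (Pushforward concentrability).** The distribution $\mathcal D$ has full support, and for all $s,a,s'$,
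$$\mathcal D(a\mid s)\ge1/C_A,\qquad P(s'\mid s,a)\le C_S\mathcal D(s'),\qquad\mu_0(s)\le C_S\mathcal D(s).$$
We write $C=C_SC_A$.

Under Assumption 2, suppose that a finite class $\mathcal F$ approximates $Q^\star$ uniformly within $\varepsilon_{\mathcal F}$. Then BVFT has suboptimality at most $\varepsilon+(4+8\sqrt C)H^2\varepsilon_{\mathcal F}$ with high probability, using $\widetilde O(C^2\log|\mathcal F|)\cdot\mathrm{poly}(H/\varepsilon)$ samples (Xie and Jiang, 2021, Theorem 2). Take $\mathcal F$ to be a net of the linear class. If $d,B,C\le N$ and $\gamma,\varepsilon$ are fixed, it follows that $\widetilde O(N^3)$ samples suffice, in exponential time.

### 1.2 Our contributions

Our first result is an algorithm.

**Theorem 1 (Informal).** *Under Assumptions 1 and 2, an $\varepsilon$-optimal policy can be learned with time and sample complexity $(NH/\varepsilon)^{O(1+\log A/\log(1/\gamma))}$.*

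To our knowledge, no polynomial-time algorithm was known under these assumptions, even for two actions and $\gamma=0.9$. Policy evaluation is the case $A=1$, where the exponent is an absolute constant.

Our main result is that the exponent has to grow.

**Theorem 2 (Informal).** *Let $A\ge2$ and $\gamma\ge1/2$. If noisy $k$-XOR is hard, every polynomial-time learner needs $N^{\Omega(\log(AH)/\log\log(AH))}$ samples. If noisy planted constraint satisfaction is hard, it needs $N^{\Omega(\log A)}$ samples.*

In particular, no algorithm runs in time $\mathrm{poly}(d,B,C,A,H,1/\varepsilon)$. The lower bound places no restriction on the form of the estimator or of the policy. The table summarizes the sample complexity at fixed accuracy.

| Problem | Unlimited computation | Polynomial time |
|---|---|---|
| Evaluation | $\mathrm{poly}(N)$ | $\mathrm{poly}(N)$, with degree independent of $A$ and $\gamma$ |
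| Optimization, $\gamma$ fixed | $\widetilde O(N^3)$ | $N^{\Theta(\log A)}$ |
| Optimization, $A=2$ | $\widetilde O(N^3)$ | between $N^{\Omega(\log H/\log\log H)}$ and $N^{O(H)}$ |

### 1.3 Related work

**Offline RL under realizability.** Realizability is statistically insufficient when coverage is measured by the feature covariance (Wang et al., 2021) or by ordinary concentrability (Foster et al., 2022). This is why we adopt Assumption 2. Amortila et al. (2026) refine the analysis of LSTD, still under invertibility.

**Efficient algorithms.** Efficient methods are known under stronger representation conditions. Examples are Bellman completeness in online RL (Golowich and Moitra, 2024; Fan, 2026), and realizability of every policy's value function in offline RL with trajectory data (Zheng, 2026). Melo et al. (2008) prove convergence of Q-learning under a second-moment contraction condition. Kolter (2011) and van der Laan and Kallus (2025) stabilize evaluation by reweighting the data.

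**Computational lower bounds.** Kane et al. (2022) proved a computational-statistical gap for online RL with linear optimal values. Their instances are exponentially large deterministic trees, whose depth grows with $d$ and which admit no data distribution with polynomial $C$. In ours, the effective horizon is constant and exploratory data are supplied. Golowich et al. (2024) and Rohatgi and Foster (2025) give cryptographic lower bounds for reward-free exploration with nonlinear function classes.

**Techniques.** Our algorithm draws on tensor lifting (Weisz et al., 2021), the root-finding step of defensive forecasting (Vovk et al., 2005), and online gradient methods (Zinkevich, 2003). It is close in spirit to low-degree multicalibration (Gopalan et al., 2022). Random constraint satisfaction was used to prove time-sample tradeoffs in supervised learning by Daniely et al. (2013). Values that shrink geometrically across layers appear in Wang et al. (2021).

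## 2 Preliminaries

**Notation.** We write $x=(s,a)$ and $\|f\|_p^p=\mathbb E_{\mathcal D}|f(x)|^p$. Tensors carry the Euclidean norm, and $\log$ has base 2. For $z\in\{\pm1\}^K$, let $\chi_I(z)=\prod_{i\in I}z_i$. The Fourier coefficients of $h:\{\pm1\}^K\to\mathbb R$ are $\widehat h(I)=\mathbb E[h\chi_I]$.

**The sample exponent.** Fix $A$ and a rational $\gamma$. Let $\mathfrak M(N)$ consist of the instances that satisfy Assumptions 1 and 2 with $d,B,C\le N$, and in which each state, reward and feature coordinate has at most $N$ bits.

**Definition 2.1.** The exponent $\omega(A,\gamma)$ is the infimum of all $w$ with the following property. For every $\varepsilon>0$, some randomized algorithm runs in time $\mathrm{poly}(N)$, draws $O(N^w)$ samples, and returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every instance in $\mathfrak M(N)$.

The constants and the degree of the running time may depend on $A,\gamma,\varepsilon$. The policy may be any randomized polynomial-time program.

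We define $\omega_{\rm int}\le\omega$ in the same way for *interactive* learners. At each step, such a learner may draw an offline sample and move to its next state, restart from $\mu_0$, or play an action in its current state. Each step counts as one sample.

**Hardness assumptions.** A literal on $n$ variables is a pair $\ell=(\sigma,j)\in\{\pm1\}\times[n]$. Its value under a key $v\in\{\pm1\}^n$ is $v(\ell)=\sigma v_j$. A $K$-clause $Y$ is a tuple of $K$ literals on distinct variables, and $v(Y)\in\{\pm1\}^K$ lists their values.

For a mean-zero function $g:\{\pm1\}^K\to[-1,\infty)$, let $\mathcal P_{g,v}$ be the distribution with density $1+g(v(Y))$ relative to uniform clauses. A test *succeeds* if it answers "uniform" with probability at least $2/3$ on uniform clauses, and "planted" with probability at least $2/3$ on $\mathcal P_{g,v}$ for every $v$. We call $g$ *$w$-hard* if every randomized $\mathrm{poly}(n)$-time test that draws at most $n^w$ clauses fails for all large $n$.

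**Assumption 3 (Noisy XOR).** There are rational $\alpha,\rho\in(0,1)$ such that, for every large constant $k$, the function $\rho\chi_{[k]}$ on $\{\pm1\}^k$ is $\alpha k$-hard.

**Assumption 4 (Noisy planted CSP).** There is a rational $\alpha\in(0,1)$ such that, for every large constant $k$, every $g\ge-1/2$ of constant arity with $\widehat g(I)=0$ for all $|I|<k$ is $\alpha k$-hard.

Assumption 3 is a form of the sparse parity-with-noise assumption (Alekhnovich, 2003). It follows from Assumption 4, with $\rho=1/2$. Both follow, for any $\alpha<1/2$, from Conjecture 1.5 of Feldman, Perkins and Vempala (2018), who prove the corresponding bounds for statistical query algorithms.

## 3 Lifted Q-Learning

For even $p$, the inequality $(\gamma\max_a|e_a|)^p\le\gamma^p\sum_ae_a^p$ suggests that Bellman backups should contract $p$-th moments once $A\gamma^p<1$. There are two obstacles. Projection onto the features can expand $p$-th moments, and the next-state distribution differs from $\mathcal D$. We avoid the first by learning a loss function, from which values are then read off. We avoid the second by training on the sample with the largest predicted loss.

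Let $p$ be the least even integer with $p\ge2+\log A/\log(1/\gamma)$. Set $\kappa=1-A\gamma^p\ge1/H$ and $B_0=2(H+B)$. For $z\in[-H,H]$, define
$$\Psi(z,x)=\Big(\tfrac12\big(z/H,\,-\phi(x)\big)\Big)^{\otimes p},\qquad M^\star=\big(2(H,\theta^\star)\big)^{\otimes p}.$$
Then $\|\Psi\|\le1$ and $\|M^\star\|\le B_0^p$, and
$$\langle M^\star,\Psi(z,x)\rangle=(z-Q^\star(x))^p.\tag{2}$$

**Algorithm.** Given $T$, set $M_1=0$, $\eta=B_0^p/(2p\sqrt T)$ and $m=\lceil C\ln(2T)\rceil$. For $t=1,\dots,T$:

1. *Predict.* Let $U_t(z,x)=\langle M_t,\Psi(z,x)\rangle$. If $\partial_zU_t(-H,x)\ge0$, set $Q_t(x)=-H$. Otherwise, if $\partial_zU_t(H,x)\le0$, set $Q_t(x)=H$. Otherwise, obtain $Q_t(x)$ by $\lceil\log(p^2T)\rceil$ steps of bisection for a root of $\partial_zU_t(\cdot,x)$. Write $\bar\Psi_t(x)=\Psi(Q_t(x),x)$ and $\bar U_t(x)=\langle M_t,\bar\Psi_t(x)\rangle$.

2. *Select.* Take $m$ fresh samples, with state-action pairs $x_1,\dots,x_m$. Let $(x,r,s')$ be the first of them that maximizes $\bar U_t(x)$.

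3. *Update.* With $y=r+\gamma\max_aQ_t(s',a)$, set $M_{t+1}=M_t+\eta G_t$, where
$$G_t=(Q_t(x)-y)\,\partial_z\Psi(Q_t(x),x)-\bar\Psi_t(x)+\gamma^p\sum_a\bar\Psi_t(s',a)+\kappa\bar\Psi_t(x_1).$$

Return $\widehat Q=\frac1T\sum_tQ_t$ and its greedy policy $\widehat\pi$.

### 3.1 Degree $p$ is sufficient for policy optimization

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\|\widehat Q-Q^\star\|_p^p\le\frac{3pHB_0^p}{\sqrt T}.$$
*If $T\ge(3pHC/\delta)^2(2HB_0/\varepsilon)^{2p}$, then $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$. The algorithm uses $mT$ samples and time polynomial in $T,m,A$ and $(d+1)^p$. Consequently,*
$$\omega(A,\gamma)\le2p+3\le11+\frac{2\log A}{\log(1/\gamma)}.$$

The proof, in Appendix A, has three steps. The Bellman equation shows that $\langle M^\star,G_t\rangle$ is at least $\kappa\|Q_t-Q^\star\|_p^p$ in expectation. The prediction and selection rules make $\langle M_t,G_t\rangle$ almost nonpositive in expectation. A regret bound then shows that the two quantities are close on average.

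### 3.2 Contextualizing the guarantee: evaluation without invertibility

Evaluating a policy $\pi$ is a one-action problem. Its states are the pairs $(s,a)$, and its transitions are $P(s'\mid s,a)\pi(a'\mid s')\le C\,\mathcal D(s',a')$. Theorem 1 therefore applies with $p=2$.

**Corollary 3.1.** *Suppose that Assumption 2 holds and that $Q^\pi$ satisfies Assumption 1. Then $\widetilde O(CH^2(H+B)^4/\varepsilon^4)$ samples and polynomial time suffice to obtain $\mathbb E\|\widehat Q-Q^\pi\|_2^2\le\varepsilon^2$.*

This includes instances on which invertibility fails, so that all linear estimators in the sense of Perdomo et al. fail.

## 4 Limits of Efficient Learners

### 4.1 A growing exponent is necessary for all efficient learners

**Theorem 2.** *There is $c_0>0$, depending only on the constants in the hardness assumption, such that for every $A\ge2$ and rational $\gamma\in(0,1)$,*
$$\omega(A,\gamma)\ge\omega_{\rm int}(A,\gamma)\ge c_0\Gamma\qquad\text{whenever }\Gamma\ge1/c_0,$$
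*in each of the following cases.*

*(a) Assumption 3 holds and $\Gamma=\log(AH)\big/\log\big(2\log(AH)/\gamma\big)$.*

*(b) Assumption 4 holds and $\Gamma=\log A/\log(2/\gamma)$.*

*The bounds hold at an accuracy $\varepsilon=(AH)^{-O(1)}$ that does not depend on $N$. They hold even if the rewards and $\mathcal D$ are known and $\mathcal D$ chooses actions uniformly.*

Running time bounds the number of samples, so Theorems 1 and 2 give the following.

**Corollary 4.1.** *Under Assumption 3, there is no function $f$ for which offline policy optimization under Assumptions 1 and 2 can be solved in time $f(A,H,1/\varepsilon)\,N^{O(1)}$. This remains true with $A=2$ fixed, or with $\gamma=1/2$ fixed. Under Assumption 4, $\omega(A,\gamma)=\Theta(\log A)$ as $A\to\infty$, for every fixed rational $\gamma$.*

### 4.2 From planted clauses to policy optimization

Both parts of Theorem 2 come from one reduction. Let $t(z)$ be the fraction of coordinates of $z$ that equal $+1$. For a mean-zero $g\ge-1$ and an integer $J\ge1$, define
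$$F(\beta)=\mathbb E\max\{\tfrac12,t(Z_1),\dots,t(Z_J)\},\qquad\beta\in[0,1],$$
where the $Z_j$ are independent with density $1+\beta g$. The *margin* of $(g,J)$ is $\Delta=|F(1)-F(0)|$. It measures how well a maximum over actions detects planting.

**Proposition 4.2.** *Let $k\ge4/\alpha$. Suppose that $\rho\chi_{[k]}$ and a rational-valued $g$ are both $\alpha k$-hard, and that $(g,J)$ has margin $\Delta>0$ for some $J\le A-1$. Let $c$ be the least even integer with $2^c\ge24/(\gamma^2\Delta)$, and set*
$$k'=\lceil8k/\alpha\rceil,\qquad K=16(k'+c).$$
*If $2^K\le(A-1)H$, then*
$$\omega_{\rm int}(A,\gamma)\ge\frac{\alpha k}{4(c+2)},$$
*already at accuracy $\varepsilon=\gamma^2\rho^K2^{-K}/480$.*

The proof is in Appendix B. The difficulty is that $Q^\star$ must be *exactly* linear, while regression would reveal any linear signal in the data.

We build a layered MDP with independent keys in each layer. Each value function $q$ splits as $q=f+h$, where $f$ is uniformly tiny and $h$ has only high-degree Fourier coefficients. The part $h$ is paid as reward, and it looks like noise without the key. The part $f$ is encrypted in the next state, and the maximum in (1) decrypts it.

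Although $f$ is tiny, $q$ occasionally equals $1$. An optimal agent finds these rare values by choosing among many actions or by waiting. As a result, values can double from each layer to the one before it. A negligible signal in the last layer then determines the optimal first action.

## 5 Discussion

Under linear realizability and pushforward concentrability, evaluation and optimization are both statistically tractable, but they differ computationally. For a fixed discount factor, our bounds determine the sample exponent of efficient optimization up to a constant under Assumption 4, and up to a factor of $\log\log A$ under Assumption 3.

The dependence on the horizon is not settled. For two actions, the exponent lies between $\Omega(\log H/\log\log H)$ and $O(H)$, so a quasi-polynomial algorithm remains possible. We have also made no attempt to optimize the dependence on $B$ and $\varepsilon$ in Theorem 1.

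## A Supporting Arguments for Section 3: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $\iota=B_0^p/\sqrt T$.

**Regret.** On $[-H,H]$ we have $\|\partial_z\Psi\|\le p/(2H)$ and $\|\partial_z^2\Psi\|\le p^2/(4H^2)$. Both $y$ and $Q_t(x)$ lie in $[-H,H]$. Hence $\|G_t\|\le p+1+A\gamma^p+\kappa\le2p$, and so $\|M_t\|\le B_0^p\sqrt T$. Expanding $\|M_{t+1}-M^\star\|^2$ and telescoping gives
$$\sum_{t=1}^T\langle M^\star-M_t,G_t\rangle\le\frac{B_0^{2p}}{2\eta}+2\eta Tp^2=2pT\iota.\tag{3}$$

**Lemma A.1.** $\mathbb E_t\langle M^\star,G_t\rangle\ge\kappa\|Q_t-Q^\star\|_p^p$.

*Proof.* Let $e=Q_t-Q^\star$. By (2),
$$\langle M^\star,G_t\rangle=p\,e(x)^{p-1}(Q_t(x)-y)-e(x)^p+\gamma^p\sum_ae(s',a)^p+\kappa e(x_1)^p.$$
Write $Q_t(x)-y=e(x)-e'-\zeta$, where
$$e'=\gamma\big(\max_aQ_t(s',a)-V^\star(s')\big),\qquad\zeta=r+\gamma V^\star(s')-Q^\star(x).$$
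The selection depends only on $x_1,\dots,x_m$. Given these, $s'\sim P(\cdot\mid x)$, so $\zeta$ has mean zero by (1). Since $p$ is even, convexity gives
$$p\,e(x)^{p-1}(e(x)-e')\ge e(x)^p-(e')^p\ge e(x)^p-\gamma^p\sum_ae(s',a)^p.$$
Substitute this bound and use $x_1\sim\mathcal D$. ∎

**Lemma A.2.** $\mathbb E_t\langle M_t,G_t\rangle\le2\iota$.

*Proof.* We first claim that $(Q_t(x)-y)\,\partial_zU_t(Q_t(x),x)\le\iota$. In the two endpoint cases the left side is nonpositive. Otherwise $Q_t(x)$ is within $2H/(p^2T)$ of a root, and the left side is at most
$$2H\cdot B_0^p\sqrt T\,\frac{p^2}{4H^2}\cdot\frac{2H}{p^2T}=\iota.$$

Next let $\nu$ be the law of $(s',a')$ given the past, where $a'$ is a uniform action. The law of $s'$ is a mixture of the distributions $P(\cdot\mid x)$, so $\nu\le C\mathcal D$.

For the analysis only, mark each $x_i$ independently with probability $\nu(x_i)/(C\mathcal D(x_i))$. The probability that none is marked is $(1-1/C)^m\le1/(2T)$. Conditionally on some mark, the first marked pair has law $\nu$. The selected pair maximizes $\bar U_t$, and $|\bar U_t|\le B_0^p\sqrt T$. Therefore
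$$\mathbb E_\nu\bar U_t\le\mathbb E_t\bar U_t(x)+\iota.$$
We also have $\bar U_t(x_1)\le\bar U_t(x)$. Combining these bounds,
$$\mathbb E_t\langle M_t,G_t\rangle\le\iota+(-1+A\gamma^p+\kappa)\,\mathbb E_t\bar U_t(x)+A\gamma^p\iota\le2\iota.\qquad∎$$

**Wrapping up.** Jensen's inequality, the two lemmas and (3) give $\kappa\,\mathbb E\|\widehat Q-Q^\star\|_p^p\le(2p+2)\iota$. This proves the first claim.

The normalized discounted state occupancy $\mu$ of $\widehat\pi$ is a mixture of $\mu_0$ and transition distributions, so $\mu(s)\le C_S\mathcal D(s)$. By the performance difference identity,
$$\mathbb E_{\mu_0}[V^\star-V^{\widehat\pi}]=H\,\mathbb E_\mu[V^\star(s)-Q^\star(s,\widehat\pi(s))]\le2H\,\mathbb E_\mu\max_a|\widehat Q-Q^\star|(s,a)\le2HC^{1/p}\|\widehat Q-Q^\star\|_p.$$
Markov's inequality for the $p$-th power proves the second claim.

Each evaluation of $Q_t$ takes $O(\log(pT))$ contractions of a tensor with $(d+1)^p$ entries. We may take $T$ to be a square and $B$ an integer. The values of $Q_t$ lie on a fixed rational grid, so bit lengths stay polynomial. For fixed $A,\gamma,\varepsilon$, we have $mT=O(N^{2p+3}\log N)$, which bounds $\omega$. ∎

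## B Supporting Arguments for Section 4: The Lower Bound

Sections B.1 to B.4 prove Proposition 4.2. Its parameters are constants, and $n\to\infty$.

### B.1 Splitting a polynomial with rare large values

On $\{\pm1\}^K$, let $\bar z=K^{-1}\sum_iz_i$ and $q(z)=\bar z^{\,c}\in[0,1]$.

**Lemma B.1.** *We can write $q=f+h$, where $\|f\|_\infty\le2^{1-c}$, and $\widehat h(I)=0$ unless $|I|$ is even and larger than $k'$.*

*Proof.* Every polynomial $\psi$ of degree at most $k'$ satisfies $(\mathbb E\psi^2)^{1/2}\le e^{k'}\mathbb E|\psi|$ under the uniform measure (O'Donnell, 2014, Theorem 9.22). Hoeffding's inequality gives $\Pr(|\bar z|>1/2)\le2e^{-K/8}$. Splitting on this event and using Cauchy–Schwarz,
$$|\mathbb E[\psi q]|\le\big(2^{-c}+\sqrt2\,e^{k'-K/16}\big)\mathbb E|\psi|=\big(2^{-c}+\sqrt2\,e^{-c}\big)\mathbb E|\psi|\le2^{1-c}\,\mathbb E|\psi|.$$
By Hahn–Banach, some $f$ with $\|f\|_\infty\le2^{1-c}$ satisfies $\mathbb E[\psi f]=\mathbb E[\psi q]$ for all such $\psi$. Since $q$ is even, we may replace $f(z)$ by $(f(z)+f(-z))/2$. Then $h=q-f$ has the stated support. ∎

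Let $Z_1,\dots,Z_{A-1}$ be independent and uniform on $\{\pm1\}^K$. By contraction, there is a unique $\lambda\in[0,1]$ with
$$\lambda=\mathbb E\max\{\gamma\lambda,q(Z_1),\dots,q(Z_{A-1})\}.\tag{4}$$
Since $2^K\le(A-1)H$, the probability $p_1$ that some $q(Z_a)$ equals $1$ is at least $1-e^{-1/H}\ge(1-\gamma)/2$. From $\lambda\ge p_1+(1-p_1)\gamma\lambda$ we get
$$\lambda\ge\frac{p_1}{1-\gamma+p_1}\ge\frac13.$$

Put $\bar F=(F(0)+F(1))/2$. The choice of $c$ gives $2\|f\|_\infty/(\gamma^2\lambda)\le\Delta/2$. By continuity, for every $b\in\{0,1\}$ and every $z$ there is $\beta(b,z)\in[0,1]$ with
$$F(\beta(b,z))=\bar F+\frac{2bf(z)}{\gamma^2\lambda}.\tag{5}$$

None of these constants depends on $n$. The number $\lambda$ is rational, $f$ can be chosen rational, and each $\beta(b,z)$ is then algebraic. All coins below can thus be simulated with exponentially small error, which we ignore.

### B.2 The planted and null MDPs

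There are $L=\lceil k\log n\rceil$ layers. Layer $i$ has keys $u_i,v_i\in\{\pm1\}^n$. Define
$$W_i=\gamma\rho^K2^{-K-1-i},\qquad b_i(\ell)=\frac{1+v_i(\ell)}2,\qquad\tau_i=\gamma\lambda W_{i+1}\bar F\ \ (i<L),\qquad\tau_L=0.$$

The actions are $0,\dots,A-1$. There is a start state $s_0$, an absorbing state $\bot$, and two kinds of states in each layer:

- *Offer states* $(i,\ell,X_1,\dots,X_{A-1})$, where the label $\ell$ is a literal and the $X_a$ are $K$-clauses.
- *Check states* $(i,R,Y_1,\dots,Y_J)$, where $R\in\{\pm1\}$ and the $Y_j$ are clauses with the arity of $g$.

To *enter layer $i$ with label $\ell$* means to move to an offer state with that layer and label, and with fresh independent uniform clauses. Rewards are zero unless specified. The **planted MDP** has the following dynamics.

1. At $s_0$, action $0$ pays $\gamma\lambda W_1/4$ and moves to $\bot$. Every other action enters layer 1 with a uniform label.

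2. At an offer state, action $0$ (*wait*) enters layer $i$ again with the same label.

3. At an offer state, action $a\ge1$ (*accept*) moves to a check state of layer $i$ whose components are independent. Write $z=u_i(X_a)$ and $b=b_i(\ell)$. If $i<L$, then
$$\mathbb ER=2W_i\,b\,h(z)/\gamma,\qquad Y_j\sim\mathcal P_{\beta(b,z)g,\;v_{i+1}}.$$
If $i=L$, then $\mathbb ER=2W_L\,b\,q(z)/\gamma$ and the $Y_j$ are uniform.

4. At a check state, every action pays $R/2-\tau_i$. If $i=L$, it moves to $\bot$. Otherwise it enters layer $i+1$. The new label is a uniformly chosen literal of $Y_a$ if $1\le a\le J$, and a uniform literal for every other action.

Since $|h|\le2$, the specified means of $R$ lie in $[-1,1]$, as do all rewards. The **null MDP** is identical, except that every $R$ is a fair sign and every $Y_j$ is uniform.

The states fall into $2L+2$ classes: $\{s_0\}$, $\{\bot\}$, and the offer states and check states of each layer. The distribution $\mathcal D$ picks a uniform class, a uniform state in it, and a uniform action.

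**Lemma B.2.** *Let $N=n^{c+2}$. For large $n$, the null MDP and all planted MDPs belong to $\mathfrak M(N)$, with a common feature map computable in polynomial time. At $s_0$, action $0$ is worse than the other actions by $\gamma\lambda W_1/4$ in every planted MDP. It is better by the same amount in the null MDP.*

*Proof.*

**Planted values.** Define $Q$ as follows.

- If $(s,a)$ moves to $\bot$, then $Q(s,a)=r(s,a)$.
- If $(s,a)$ enters layer $i$ with a possibly random label $\ell'$, then $Q(s,a)=r(s,a)+\gamma\lambda W_i\,\mathbb E\,b_i(\ell')$.
- If $(s,a)$ accepts in layer $i$, then $Q(s,a)=W_i\,b_i(\ell)\,q(u_i(X_a))$.

We check (1). It is immediate in the first case. By (4), the mean of $\max_aQ$ upon entering layer $i$ with label $\ell$ is $\lambda W_ib_i(\ell)$. This proves (1) in the second case.

At a check state of layer $i<L$,
$$\max_aQ=R/2-\tau_i+\gamma\lambda W_{i+1}\max\{\tfrac12,t(v_{i+1}(Y_1)),\dots,t(v_{i+1}(Y_J))\}.$$
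By (5) and $W_i=2W_{i+1}$, the Bellman backup of an accepting action is
$$W_ibh(z)+\gamma^2\lambda W_{i+1}\big(F(\beta(b,z))-\bar F\big)=W_ib\,\big(h(z)+f(z)\big)=W_ibq(z).$$
For $i=L$, the backup is $\gamma\mathbb ER/2=W_Lbq(z)$. Hence $Q=Q^\star$. In particular, the nonzero actions at $s_0$ have value $\gamma\lambda W_1/2$.

**Null values.** Set $Q=-\gamma\tau_i$ for accepting actions in layer $i$, and $Q=r$ elsewhere. Every offer state then has value $0$, attained by waiting, and (1) follows. The nonzero actions at $s_0$ have value $0$.

**Features.** For $\ell=(\sigma,j)$, let $\mathbf e_\ell=\sigma\mathbf e_j\in\mathbb R^n$ and $\mathbf b_\ell=\frac12(1,\mathbf e_\ell)$. For a $K$-clause $X$, let $\mathbf q_X=(K^{-1}\sum_{\ell\in X}\mathbf e_\ell)^{\otimes c}$. These have norm at most $1$, and
$$b_i(\ell)=\langle\mathbf b_\ell,(1,v_i)\rangle,\qquad q(u_i(X))=\langle\mathbf q_X,u_i^{\otimes c}\rangle.$$

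The vector $2\phi(s,a)$ has one coordinate equal to $r(s,a)$, and three blocks for each layer. A pair that enters layer $i$ has $\mathbb E\,\mathbf b_{\ell'}$ in the first block of that layer. A pair that accepts in layer $i$ has $\mathbf b_\ell\otimes\mathbf q_{X_a}$ in the second block and the scalar $1$ in the third. All other entries are zero.

This map does not depend on the keys, and $\|\phi\|_2\le1$. Both value functions above are linear in $\phi$, with coefficients bounded by $2$ in absolute value. Thus $d=O(n^{c+1}\log n)$ and $B\le2\sqrt d$.

**Coverage.** Every transition lands in a single class. Relative to the uniform law on that class, its density is at most $2n$ for offer states, and at most the constant $(1+\|g\|_\infty)^J$ for check states. Also $\mathcal D(s_0)=1/(2L+2)$ and $C_A=A$. Hence $C=O(n\log n)$. ∎

### B.3 Simulating the signs from noisy XOR

The characters of $h$ have different sizes but share one key. The next lemma produces all of them from clauses of a single size.

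**Lemma B.3.** *There is a procedure that takes a number $\xi$ with $|\xi|\le\rho^K2^{-K-1}$, draws $O(n^{\alpha k/2})$ clauses in expectation from a source of $k$-clauses, and outputs a uniform $K$-clause $X$ and a sign $R$. If the source is $\mathcal P_{\rho\chi_{[k]},u}$, then $\mathbb E[R\mid X]=\xi h(u(X))$. If the source is uniform, then $\mathbb E[R\mid X]=0$.*

*Proof.* Given a source clause, draw a fair sign $y$ and multiply the sign of the first literal by $y$. The result is a uniform clause $Y$ with a tag $y=\zeta\,\chi_{[k]}(u(Y))$. The noise $\zeta$ is independent of $Y$. It has mean $\rho$ for the planted source and mean $0$ for the uniform source.

Choose $I\subseteq[K]$ uniformly. If $\widehat h(I)=0$, output a uniform clause and a fair sign. Otherwise $|I|$ is even and larger than $8k/\alpha$. Let $s=\lceil|I|/(2k)\rceil\ge4/\alpha$, and split $|I|/2$ into integers $k_1,\dots,k_s$ that differ by at most one. Since $|I|/2>k(s-1)$,
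$$k\ge k_j\ge k-k/s-1\ge k-\alpha k/2.$$

For each $j$, draw a tagged clause. Then keep drawing until a second clause has the same last $k-k_j$ variables, in the same order. This takes at most $n^{\alpha k/2}$ further draws in expectation. Keep the first $k_j$ literals of both clauses.

Place the $|I|$ kept literals in the positions $I$ of $X$, and fill the other positions with independent uniform literals. If a variable repeats, which has probability $O(1/n)$, start again with the same $I$.

These decisions depend only on the variables, and they are invariant under renaming the variables. So $X$ is uniform given $I$, and the noises are independent of it.

Let $y'$ be the product of the $2s$ tags and the signs of the literals deleted from these $2s$ clauses. The deleted variables cancel in pairs. Thus $y'$ equals $\chi_I(u(X))$ times $2s$ independent noises.

Finally, let $R$ be $y'$ times an independent sign of mean $2^K\xi\,\widehat h(I)\rho^{-2s}$. This mean lies in $[-1,1]$ because $|\widehat h(I)|\le2$ and $2s\le K$. Averaging over $I$ proves both claims. ∎

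### B.4 Proof of Proposition 4.2: the two MDPs are indistinguishable

Suppose an interactive polynomial-time learner achieves accuracy $\varepsilon$ with $O(N^w)$ samples, where $w<\alpha k/(4(c+2))$. For large $n$, it takes at most $m=n^{\alpha k/4}$ steps. We enforce its time and sample limits, and the time limit of its policy, in every environment.

Run the learner, sample an action at $s_0$ from its policy, and output $1$ if the action is nonzero. The gap in Lemma B.2 is at least $\gamma W_1/12=10\varepsilon$. So an $\varepsilon$-optimal policy chooses a wrong first action with probability at most $1/10$. The output is therefore $1$ with probability at least $0.6$ in every planted MDP, and at most $0.4$ in the null MDP.

**Hybrids.** Start from the planted MDP with independent uniform keys. First make the signs $R$ of layer $L$ fair. This changes the law of the interaction by at most $mW_L/\gamma\le mn^{-k}=o(1)$ in total variation. Then, for $i=L-1,\dots,1$, make two changes in order:

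- a *clause step*, which makes the clauses $Y_j$ produced by accepting in layer $i$ uniform;
- a *sign step*, which makes the signs $R$ produced by accepting in layer $i$ fair.

The last environment is the null MDP. We show how to embed a source of clauses in each step.

**Clause step.** All later layers have already been changed. So the key $v_{i+1}$ affects the interaction only through the clauses produced by accepting in layer $i$. The simulator draws all other keys itself.

At each acceptance in layer $i$, it computes $\beta(b,z)$. It takes each $Y_j$ from the source with this probability, and otherwise takes it uniformly. The source $\mathcal P_{g,v_{i+1}}$ yields the environment before the step. The uniform source yields the environment after it.

**Sign step.** The key $u_i$ now affects only the signs in layer $i$, and the simulator again draws all other keys.

Whenever it creates an offer state of layer $i$, from $\mathcal D$ or by a transition, it first determines the label $\ell$. It then draws independent pairs $(X_a,R_a)$ using Lemma B.3 with $\xi=2W_ib_i(\ell)/\gamma$. It reveals the clauses, and uses $R_a$ as the next sign if action $a$ is played.

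At most one action is played at each created copy of a state, so the interaction has the correct law. The source $\mathcal P_{\rho\chi_{[k]},u_i}$ yields the environment before the step. The uniform source yields the environment after it.

**Wrapping up.** For large $n$, the decreases in the probability of output $1$ over these steps sum to at least $0.19$. So for one of the two kinds of step, and for infinitely many $n$, they sum to at least $0.09$. Embed the source in a uniformly chosen step of that kind. A planted source with a uniform key then raises the probability of output $1$ by at least $0.09/L$ over the uniform source.

We can make the key uniform ourselves. Draw $o\in\{\pm1\}^n$ uniformly and replace each literal $(\sigma,j)$ by $(\sigma o_j,j)$. This multiplies the key coordinatewise by $o$, and it preserves the uniform source.

Repeat the experiment $O(L^2)$ times with fresh $o$, and equally often on uniform clauses that we generate. Answer "planted" if the first frequency of output $1$ exceeds the second by $0.045/L$. By Hoeffding's inequality, this test is correct with probability at least $0.9$, for the uniform source and for every planted key.

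The expected number of clauses drawn is $O(L^2mn^{\alpha k/2})=o(n^{\alpha k})$. Stopping after $n^{\alpha k}$ clauses therefore costs $o(1)$ in success probability, and the test then runs in polynomial time. It succeeds for infinitely many $n$. This contradicts the hardness of $g$ or of $\rho\chi_{[k]}$. ∎

### B.5 Proof of Theorem 2: choosing the planted distribution

**Part (a).** Let $k$ be the largest even integer with $k\le\alpha\log(AH)/400$. Take $g=\rho\chi_{[k]}$ and $J=1$. Two applications of the identity $\sum_{j\ge i}(-1)^j\binom kj=(-1)^i\binom{k-1}{i-1}$ give
$$\Delta=\frac{\rho}{k2^k}\bigg|\sum_{j>k/2}(-1)^j\binom kj\Big(j-\frac k2\Big)\bigg|=\frac{\rho}{k2^k}\binom{k-2}{k/2-1}\ge\frac{\rho}{4k^2}.$$
Thus $c=O(\log(k/\gamma))$, and $k/(c+2)=\Omega(\Gamma)$.

When $\Gamma$ exceeds a large constant, $k$ is large enough for Assumption 3 and Proposition 4.2, and $c\le k$. Then
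$$K\le160k/\alpha\le0.4\log(AH)\le\log\big((A-1)H\big).$$
Proposition 4.2 gives $\omega_{\rm int}=\Omega(\Gamma)$.

**Part (b).** Let $\rho=1/2$ and $k=\lfloor\alpha\log A/400\rfloor$. On $\{\pm1\}^{100k}$, define
$$M_0=\sum_{j<k}\binom{100k}{j}\le(100e)^k\le e^{6k},\qquad g=\frac1{2M_0}\sum_{|I|\ge k}\chi_I,\qquad J=6M_0.$$
The sum of all characters equals $2^{100k}$ at the all-ones vector and vanishes elsewhere. Hence $g\ge-1/2$, and Assumption 4 applies to both $g$ and $\rho\chi_{[k]}$.

Under the density $1+g$, the all-ones vector has probability at least $1/(2M_0)$. So $F(1)\ge1-e^{-3}\ge0.95$. Under the uniform measure, Hoeffding's inequality gives $\Pr(t>3/4)\le e^{-12.5k}$. So $F(0)\le3/4+Je^{-12.5k}\le0.76$.

It follows that $\Delta\ge1/6$ and $c=O(\log(2/\gamma))$, and again $k/(c+2)=\Omega(\Gamma)$. When $\Gamma$ exceeds a large constant, $k$ is large, $c\le k$, $J\le A-1$, and $K\le0.4\log A\le\log(A-1)$. Proposition 4.2 gives $\omega_{\rm int}=\Omega(\Gamma)$.

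**Accuracy.** In both parts, $\gamma^2\ge2^{-c}\ge2^{-K}$ and $K\le\log(AH)$. Hence $\varepsilon\ge(\rho/4)^K/480\ge(AH)^{-O(1)}$. The rewards, the features and $\mathcal D$ are common to all instances in the construction, so they may be given to the learner. ∎
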